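\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\Imag}{Im}

\title{Size Lower Bounds for Stable Circuits in Hypothesis Testing:\\ The Low-Degree Method Beyond Low Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low-degree method proves lower bounds on the degree of a test, and uses them to predict lower bounds on its running time. We prove unconditional lower bounds on \emph{size} for circuits of arbitrary depth whose degree may be far beyond the point where low-degree bounds stop. The circuits must tolerate very small rounding errors, and must be \emph{stable}: under the null distribution, their intermediate values have controlled norm and almost no Fourier weight above some degree $m$.

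For planted cliques of size $n^{o(1)}$, we rule out such circuits up to size $n^{\Omega(\log n)}$ even when $m=n^{2-\eps}$. Exhaustive search matches this size bound, and the same statement with $m=\binom n2$ would prove the planted clique conjecture for these clique sizes. For cliques of size $K$ up to $n^{1/2-\eps}$, we obtain the same bound with $m=n^{1-\eps}/K^2$. For arbitrary planted distributions on the hypercube and for additive Gaussian models, we show that a bounded low-degree likelihood ratio implies size lower bounds for stable circuits once the signal is weakened by a polynomial factor depending on $m$. As an application, we rule out deep $\tanh$ networks of quasipolynomial size on a Gaussian version of planted clique, under a bound on their depth and the product of their spectral norms.
\end{abstract}

\tableofcontents

\section*{Overview}
\addcontentsline{toc}{section}{Overview}

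Our beliefs about which high-dimensional testing problems are hard rest largely on the low-degree method \cite{HS17,HKP17,Hop18,KWB19}. One shows that the degree-$D$ likelihood ratio has bounded norm, and predicts that algorithms of running time roughly $n^D$ fail. The calculation concerns degree, while the prediction concerns time, and a fast algorithm can have enormous degree. Kunisky, Wein, and Bandeira \cite[Section 4.2.1]{KWB19} propose a reason why this should not matter: efficient algorithms that profit from high degree, such as Gaussian elimination, appear to be brittle. The purpose of this paper is to turn that explanation into a theorem.

Asking only that the \emph{answer} survive a little noise is not enough, as a series of counterexamples has shown \cite{HW21,BHJK25,Mao26,CL26}. The rigorous results in the positive direction include:
\begin{itemize}
\item consequences of low-degree bounds for polynomial thresholds and spectral methods \cite[Theorems 4.3 and 4.4]{KWB19}, and stronger recent results on polynomial thresholds \cite{DKLP25,PTF26};
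\item consequences for symmetric statistics and small subgraph counts \cite{HKK26}, and for the eigenvalues of a noisy matrix \cite{CL26};
\item lower bounds for planted clique against sum-of-squares \cite{BHK19} and statistical queries \cite{FGR17};
\item lower bounds for clique problems against circuits of small depth \cite{Ros08,CF16,GMZ23}.
\end{itemize}
Planted clique illustrates what is missing. Polynomials of degree $O(\log^2 n)$ \emph{do} solve this problem. Any lower bound for a class of circuits that allows this degree must therefore use the size of the circuit.

We ask for robustness of every \emph{intermediate value}, and we ask for very little of it. Each value should have almost no Fourier weight above degree $m$ under the null distribution, where $m$ may be polynomial in $n$. The circuit should also tolerate rounding errors that are inverse polynomial in the size bound. Depth is unrestricted. We prove the following for such circuits.
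\begin{itemize}
\item Detecting a planted clique of size $n^{o(1)}$ is impossible up to size $n^{\Omega(\log n)}$ when $m=n^{2-\eps}$. The same holds for cliques of size $K$ when $mK^2\le n^{1-\eps}$ (Theorem~\ref{thm:clique}).
\item For any planted distribution on the hypercube, and any additive Gaussian model with a boundedly supported prior, a low-degree bound at degree $D$ rules out size $n^{\Omega(D)}$ after the signal is weakened by a polynomial factor depending on $m$ (Theorems~\ref{thm:gauss} and~\ref{thm:general}). A version for graphs weakens the signal only by subsampling vertices, and gives size $n^{\Omega(\sqrt D)}$ for $D$ up to a small multiple of $\log^2 n$.
\end{itemize}
For Boolean circuits the rounding condition disappears. Thus \emph{any} polynomial-size Boolean circuit that detects a planted clique of size $\lceil 3\log_2 n\rceil$ has a gate with inverse-polynomial Fourier weight above degree $n^2/2^{O(\sqrt{\log n})}$, which is nearly the number of input bits (Corollary~\ref{cor:boolean}).

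The proofs couple a null sample with a planted one, and expand the value of each wire in the effect of the planting. Truncating the expansion gives a \emph{surrogate} value. Surrogates respect linear operations exactly, and we show that they respect any given multiplication up to a tiny error. For a small circuit they therefore form a legitimate rounded computation on the planted input, and its output is essentially the null output.

The closest earlier work is Rossman's lower bound for $k$-clique in constant depth \cite{Ros08}, which follows, gate by gate, how a Boolean circuit responds to planted subgraphs. Chen and Flum \cite{CF16} extended that bound to large planted cliques. We borrow the gate-by-gate strategy, whose ancestor is Razborov's approximation method \cite{Raz85}. Pushing truncated power series through a circuit goes back to Strassen \cite{Str73}, and vertex subsampling as a noise model appears in \cite{HKP17}. Our contributions are surrogates for real-valued wires that are controlled by the low-degree likelihood ratio, and a truncation by greedy matchings that reaches degree $n^{2-\eps}$.

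The paper is organized as follows. Section~\ref{sec:model} defines stable circuits and presents the surrogate method. Section~\ref{sec:general} applies it to general planted models, and Section~\ref{sec:clique} to planted clique. Section~\ref{sec:more} treats Boolean circuits and neural networks, and discusses the limits of the results.

\section{Towards a Low-Degree Theory of Circuit Size}\label{sec:model}

\subsection{The Low-Degree Likelihood Ratio}

All objects are indexed by $n\to\infty$, and logarithms are base $2$. The null distribution $\QQ$ is either uniform on $\{\pm1\}^N$ or standard Gaussian on $\RR^N$, and $\|\cdot\|$ applied to a function is the norm of $L^2(\QQ)$. We write $u^{=k}$, $u^{\le k}$, and $u^{>k}$ for the parts of the Fourier or Hermite expansion of $u$ of the indicated degrees. On the hypercube, $u=\sum_H\widehat u(H)\chi_H$ with $\chi_H(y)=\prod_{e\in H}y_e$.

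For a planted distribution $\PP$ with likelihood ratio $L=d\PP/d\QQ$, the \emph{low-degree likelihood ratio (LDLR)} is $L^{\le D}$. It satisfies $\EE_\PP u\le\|L^{\le D}\|\,\|u\|$ whenever $\deg u\le D$. The Bonami lemma \cite{OD14} states that $\|u^2\|\le3^k\|u\|^2$ when $\deg u\le k$. Together, these give
\begin{equation}\label{eq:transfer}
\EE_\PP\,u^2\le3^k\,\|L^{\le2k}\|\;\EE_\QQ\,u^2\qquad\text{if }\deg u\le k.
\end{equation}

\subsection{Stable Circuits}

We charge only for multiplications. Linear operations, of any fan-in and with any real coefficients, are free and exact.

\begin{definition}
A \emph{circuit} of size $s$ on inputs $y_1,\dots,y_N$ is a sequence of products $g_i=a_ib_i$ for $1\le i\le s$, together with an output $f$. Each of $a_i,b_i$ is a specified affine combination of the inputs and $g_1,\dots,g_{i-1}$, and $f$ is a specified affine combination of the inputs and all the $g_i$. The \emph{wires} are $a_1,b_1,\dots,a_s,b_s,f$, viewed as functions of $y$.
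\end{definition}

\begin{definition}
For $m,T\ge1$ and $\eta\ge0$, a circuit is \emph{$(m,T,\eta)$-stable} if its size is at most $T$, its output satisfies $\|f\|\le2$, and every wire $u$ satisfies
\[\|u\|\le T\qquad\text{and}\qquad\|u^{>m}\|\le\eta.\]
\end{definition}

This condition refers only to the null distribution. It expresses tolerance to noise of rate well below $1/m$: on the hypercube, resampling each input with probability $\delta$ changes a wire $u$ by at most $2\delta m\|u\|^2+2\eta^2$ in mean square. We next account for rounding.

\begin{definition}
A \emph{$\tau$-run} on input $y$ is an evaluation of the circuit in which the result of each multiplication may be changed by at most $\tau$ before it is used.
\end{definition}

\begin{definition}\label{def:fool}
We say that $\PP$ \emph{fools} a sequence of $(m,T,\eta)$-stable circuits if $Z\sim\QQ$ and $Y\sim\PP$ can be coupled so that, with probability $1-o(1)$, some $(1/T)$-run on $Y$ outputs $f(Z)+o(1)$.
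\end{definition}

A fooled circuit satisfies
\[\PP\left(\text{every $(1/T)$-run outputs at least }\tfrac23\right)\le\QQ\left(f\ge\tfrac12\right)+o(1).\]
In words, if its decisions must survive rounding errors of size $1/T$, then it has vanishing advantage. We give two examples, for a clique of size $K$ planted in $G(n,1/2)$, with edges encoded by $+1$ and non-edges by $-1$.

\begin{example}[Edge Count]\label{ex:edges}
If $K=\omega(\sqrt n)$, the circuit $f=\binom K2^{-1}\sum_ey_e$ has size zero and degree one. With high probability it outputs $o(1)$ under $\QQ$ and $1+o(1)$ under $\PP$.
\end{example}

\begin{example}[Exhaustive Search]\label{ex:search}
Let $k=\lceil3\log n\rceil\le K$. Let $f$ count $k$-cliques by multiplying, one at a time, the factors $(1+y_e)/2$ inside each $k$-set. Sorting pairs of $k$-sets by the number $l$ of vertices of the second that lie outside the first gives
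\[\|f\|^2\le n^k2^{-\binom k2}\sum_{l=0}^k\left(kn2^{-(k-1)/2}\right)^l=o(1).\]
The circuit is $(k^2,T,0)$-stable with $T=n^{2k}$. On a planted input, every $(1/T)$-run outputs at least $1-n^kk^2/T$. So stable circuits of degree $O(\log^2n)$ succeed with $T=n^{O(\log n)}$.
\end{example}

\subsection{Basics of the Surrogate Method}

Fix a coupling of $Z\sim\QQ$ and $Y\sim\PP$. A \emph{surrogate} is a random linear functional $u\mapsto\widetilde u$ on polynomials, defined on the same probability space, such that $\widetilde u=u(Y)$ for every affine $u$. Its \emph{defect} is
\[\Def(u,v)=\widetilde{uv}-\widetilde u\,\widetilde v.\]

\begin{lemma}\label{lem:surrogate}
Let $T\to\infty$. An $(m,T,\eta)$-stable circuit is fooled if some surrogate satisfies
\[\EE|\Def(a_i,b_i)|^{1/2}\le T^{-3}\ \text{ for all }i,\qquad\EE|\widetilde f-f(Z)|=o(1).\]
\end{lemma}
\begin{proof}
On input $Y$, declare the result of the $i$th multiplication to be $\widetilde{g_i}$. By linearity, each wire $u$ then carries the value $\widetilde u$. The error in the $i$th multiplication is therefore $\Def(a_i,b_i)$. By Markov's inequality, it exceeds $1/T$ in magnitude with probability at most $T^{-5/2}$. So with probability at least $1-T^{-3/2}$ we have a $(1/T)$-run, and its output is $\widetilde f$.
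\end{proof}

Three of our four surrogates are graded, and the next lemma does the bookkeeping for all of them.

\begin{lemma}\label{lem:graded}
Fix $\eps>0$, let $r=r(n)\ge1$ be an integer, and put $T=n^{\eps r/40}$. Consider an $(m,T,\eta)$-stable circuit and a surrogate. Suppose there are random variables $\Sigma_0(u),\dots,\Sigma_r(u)\ge0$ and a number $\Gamma=n^{o(1)}$ such that, for all wires $u,v$:
\begin{enumerate}
\item[(a)] $|\Def(u,v)|\le2^r\sum_{b+b'>r}\Sigma_b(u)\Sigma_{b'}(v)$, where $0\le b,b'\le r$;
\item[(b)] $|\widetilde u-u(Z)|\le\sum_{b=1}^r\Sigma_b(u)$;
\item[(c)] $\EE\,\Sigma_b(u)\le\Gamma n^{-\eps b/4}\max(1,\|u\|)$ for $0\le b\le r$.
\end{enumerate}
Then the circuit is fooled.
\end{lemma}
\begin{proof}
By (a), (c), subadditivity of the square root, and Cauchy--Schwarz,
\[\EE|\Def(u,v)|^{1/2}\le2^{r/2}(r+1)^2\,\Gamma\,T\,n^{-\eps r/8}\le8^r\Gamma\,T^{-4}.\]
For large $n$ we have $8^r\Gamma\le T$. By (b) and (c), $\EE|\widetilde f-f(Z)|=O(\Gamma n^{-\eps/4})=o(1)$. Now apply Lemma~\ref{lem:surrogate}.
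\end{proof}

On the hypercube, our surrogates come from M\"obius inversion. Let $(Z_F)$ be any family of points indexed by the subsets $F$ of a finite set, and define
\[\Delta_Fu=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}u(Z_{F'}).\]
Then
\begin{equation}\label{eq:mobius}
u(Z_F)=\sum_{F'\subseteq F}\Delta_{F'}u,\qquad\Delta_F(uv)=\sum_{F_1\cup F_2=F}\Delta_{F_1}u\,\Delta_{F_2}v.
\end{equation}
The second identity follows by multiplying two copies of the first and using uniqueness of the inversion. Hence, if $\widetilde u=\sum_F\omega(F)\Delta_Fu$ for some weights $\omega$, then
\begin{equation}\label{eq:defect}
\Def(u,v)=\sum_{F_1,F_2}\big(\omega(F_1\cup F_2)-\omega(F_1)\omega(F_2)\big)\,\Delta_{F_1}u\,\Delta_{F_2}v.
\end{equation}

\section{General Planted Models}\label{sec:general}

\subsection{The Additive Gaussian Noise Model}

We begin with the setting in which the method is simplest. Let $X\in\RR^N$ be drawn from a boundedly supported prior, and let $\PP^\rho$ be the law of $\rho X+Z$, where $Z$ is an independent standard Gaussian vector. Let $L$ be the likelihood ratio of $\PP^1$. By \cite[Theorem 2.6]{KWB19}, for independent copies $X^1,X^2$ of $X$,
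\begin{equation}\label{eq:overlap}
\|L^{\le D}\|^2=\sum_{k=0}^D\frac{\EE\langle X^1,X^2\rangle^k}{k!}=\sum_{k=0}^D\frac{\|\EE X^{\otimes k}\|_F^2}{k!}.
\end{equation}

\begin{theorem}\label{thm:gauss}
Fix $\eps>0$ and let $r=r(n)\ge1$ be an integer. If $\|L^{\le2r}\|=n^{o(1)}$ and $\rho^2m\le n^{-\eps}$, then $\PP^\rho$ fools all $(m,n^{\eps r/40},0)$-stable circuits.
\end{theorem}
\begin{proof}
Let $Y=Z+\rho X$. Let $u_b=\rho^b\langle\nabla^bu(Z),X^{\otimes b}\rangle/b!$ be the coefficient of $t^b$ in $u(Z+t\rho X)$. Take $\widetilde u=\sum_{b\le r}u_b$ and $\Sigma_b(u)=|u_b|$. This is a surrogate with
\[\Def(u,v)=-\sum_{b,b'\le r,\ b+b'>r}u_bv_{b'},\]
so conditions (a) and (b) of Lemma~\ref{lem:graded} hold.

For any tensor $A$ of order $b\le r$, \eqref{eq:overlap} gives
\[\EE\langle A,X^{\otimes b}\rangle^2=\langle A\otimes A,\EE X^{\otimes2b}\rangle\le\|A\|_F^2\sqrt{(2b)!}\,\|L^{\le2r}\|.\]
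The Hermite expansion of a wire gives
\[\EE\|\nabla^bu(Z)\|_F^2=\sum_{k\le m}k(k-1)\cdots(k-b+1)\|u^{=k}\|^2\le m^b\|u\|^2.\]
Since $\sqrt{(2b)!}/(b!)^2\le2^b/b!\le2$, we obtain $\EE u_b^2\le2\|L^{\le2r}\|n^{-\eps b}\|u\|^2$. This implies (c).
\end{proof}

\subsection{Boolean Data with Vertex Noise}

Now let the coordinates be indexed by the $p$-element subsets of $[n]$, and let $\PP$ be any distribution on the corresponding hypercube. We assume no symmetry or latent structure.

\begin{definition}[Vertex Noise]
Draw $W\sim\PP$ and $Z\sim\QQ$, and include each vertex in a set $S\subseteq[n]$ with probability $\rho$, all independently. For $U\subseteq[n]$, let $Z_U$ agree with $W$ on the coordinates $e\subseteq U$ and with $Z$ elsewhere. We write $\PP^\rho$ for the law of $Z_S$.
\end{definition}

\begin{theorem}\label{thm:general}
Fix $p\ge1$ and $\eps\in(0,1]$. Let $r=r(n)\ge p$ be an integer with $r^{p-1}\le\frac\eps8\log n$, and let $D=2\binom rp$. If the LDLR of $\PP$ satisfies $\|L^{\le D}\|=n^{o(1)}$, and $\rho m\le n^{-\eps}$, then $\PP^\rho$ fools all $(m,n^{\eps r/40},n^{-2r})$-stable circuits.
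\end{theorem}

For $p=1$, vertex noise is ordinary resampling of coordinates. There is then no restriction on $r$, and the size bound is $n^{\eps D/80}$, which has the form that the low-degree method predicts. For $p=2$ and a planted subgraph, vertex noise shrinks the planted set by a factor of about $\rho$ and leaves its interior untouched. A low-degree bound at degree $O(\log^2n)$ then gives size $n^{\Omega(\log n)}$ against stable circuits of polynomial degree.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $Y=Z_S$, and apply M\"obius inversion to $(Z_U)_{U\subseteq S}$. Define
\[\widetilde u=\sum_{U\subseteq S,\ |U|\le r}\Delta_Uu,\qquad u_{I,b}=\sum_{I\subseteq U\subseteq S,\ |U|=b}\Delta_Uu,\qquad\Sigma_b(u)^2=\sum_{I\subseteq S}u_{I,b}^2.\]
Write $V(H)$ for the set of vertices covered by a set $H$ of coordinates. Then $\Delta_U\chi_H=0$ unless $U\subseteq V(H)$. Since $r\ge p$, the functional is exact on affine functions, so it is a surrogate. Condition (b) of Lemma~\ref{lem:graded} follows from $\widetilde u-u(Z)=\sum_{b=1}^r u_{\emptyset,b}$.

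\paragraph{Bounding the defect.}
By \eqref{eq:defect}, $-\Def(u,v)$ is the sum, over $b,b'\le r$ with $b+b'>r$, of
\[\sum_{|U|=b,\ |U'|=b'}\One\{|U\cap U'|<b+b'-r\}\,\Delta_Uu\,\Delta_{U'}v.\]
By inclusion--exclusion, the indicator equals $\sum_{I\subseteq U\cap U'}\gamma(|I|)$ for coefficients $\gamma$ that depend only on $b+b'-r$ and satisfy $|\gamma(i)|\le2^i$. The display therefore equals $\sum_I\gamma(|I|)u_{I,b}v_{I,b'}$. Its magnitude is at most $2^r\Sigma_b(u)\Sigma_{b'}(v)$, which proves (a).

\paragraph{The second moment when $W\sim\QQ$.}
Fix $S$, and suppose for now that $W\sim\QQ$. Each $\chi_H(Z_U)$ is a monomial containing exactly one of $W_e,Z_e$ for each $e\in H$, and no other variable. Distinct sets $H$ therefore make orthogonal contributions to $u_{I,b}$.

Put $h=|S\cap V(H)|$. We have $|\Delta_U\chi_H|\le2^b$ when $|U|=b$, and two $b$-sets have at most $2^b$ common subsets. Hence
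\[\Sigma_b(\chi_H)^2\le8^b\binom hb^2.\]
If $|H|\le m$, then $\rho|V(H)|\le pn^{-\eps}$. Sorting pairs of $b$-subsets of $V(H)$ by their union gives, for large $n$,
\[\EE_S\binom hb^2\le\sum_{t\ge b}\frac{(3\rho|V(H)|)^t}{t!}\le e\,(3pn^{-\eps})^b.\]
If $|H|>m$, we use $\binom hb^2\le n^{2b}$ and the fact that these $H$ have total weight at most $n^{-4r}$. Altogether, when $W\sim\QQ$,
\[\EE\,\Sigma_b(u)^2\le4\,(24pn^{-\eps})^b\max(1,\|u\|)^2.\]

\paragraph{Passing to $W\sim\PP$.}
For fixed $S$ and $Z$, the quantity $u_{I,b}$ is a polynomial in $W$ of degree at most $\binom bp$, whatever the degree of $u$. By \eqref{eq:transfer}, replacing $W\sim\QQ$ by $W\sim\PP$ multiplies the last bound by at most $3^{\binom bp}\|L^{\le D}\|$. We have $3^{\binom bp}\le3^{br^{p-1}}\le n^{\eps b/4}$, and $24p\le n^{\eps/4}$ for large $n$. Therefore
\[\EE\,\Sigma_b(u)^2\le4\|L^{\le D}\|\,n^{-\eps b/2}\max(1,\|u\|)^2,\]
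which gives (c).
\end{proof}

\section{Example: The Planted Clique Problem}\label{sec:clique}

Let $\QQ=G(n,1/2)$ and $K\ge2$. Draw $Z\sim\QQ$ and an independent uniformly random injection $\phi:[K]\to[n]$. For $F\subseteq\binom{[K]}2$, let $Z_F$ be $Z$ with the coordinates in $\phi(F)$ set to $+1$. The planted clique distribution $\PP$ is the law of $Y=Z_{\binom{[K]}2}$. The following is our main result.

\begin{theorem}\label{thm:clique}
Let $c=10^{-6}$. The distribution $\PP$ fools all $(m,T,\eta)$-stable circuits in each of the following cases.
\begin{enumerate}
\item[(i)] \emph{(Small cliques.)} For some $\eps=\eps(n)\in(0,1]$,
\[K\le n^{c\eps},\qquad m\le n^{2-\eps},\qquad n\le T\le n^{c\eps^2\log n},\qquad\eta=T^{-12}.\]
\item[(ii)] \emph{(Large cliques.)} For some fixed $\eps\in(0,1)$ and some integer $2\le r\le\frac\eps8\log n$,
\[mK^2\le n^{1-\eps},\qquad T=n^{\eps r/40},\qquad\eta=n^{-2r}.\]
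\end{enumerate}
In both cases the coupling is the one above, and the error terms are uniform over circuits.
\end{theorem}

For fixed $\eps$, both parts allow $T=n^{\Omega(\log n)}$. By Example~\ref{ex:search}, this is optimal up to the constant in the exponent when $K\ge\lceil3\log n\rceil$. By Example~\ref{ex:edges}, the exponent $1/2$ for the clique size in (ii) is also optimal. Finally, every function of the graph has degree at most $\binom n2$, so (i) excludes only the last factor of $n^\eps$ in the possible range of degrees.

Both proofs use discrete derivatives. For a set $J$ of edges on $[n]$, let $\partial_Ju=\sum_{H\supseteq J}\widehat u(H)\chi_{H\setminus J}$. Setting one coordinate $e$ of $Z$ to $+1$ changes $u$ by $(1-Z_e)\,\partial_{\{e\}}u(Z)$. Iterating this, and using Parseval's identity, we get
\begin{equation}\label{eq:derivative}
\Delta_Fu=\Big(\prod_{e\in\phi(F)}(1-Z_e)\Big)\partial_{\phi(F)}u(Z),\qquad\EE_\phi\|\partial_{\phi(F)}u\|^2=\sum_H\widehat u(H)^2\Pr\{\phi(F)\subseteq H\}.
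\end{equation}

\subsection{Proof of Theorem~\ref{thm:clique}: Large Cliques}

\begin{proof}[Proof of Theorem~\ref{thm:clique}(ii)]
We truncate by the number of vertices covered:
\[\widetilde u=\sum_{|V(F)|\le r}\Delta_Fu,\qquad\Sigma_b(u)=\sum_{|V(F)|=b}|\Delta_Fu|.\]
This is a surrogate because $r\ge2$. Condition (a) of Lemma~\ref{lem:graded} follows from \eqref{eq:defect}, and (b) is immediate.

Let $|V(F)|=b$. If $|H|\le m$, then $\Pr\{\phi(F)\subseteq H\}\le(|V(H)|/n)^b\le(2m/n)^b$. Given $\phi$, the two factors of $\Delta_Fu$ in \eqref{eq:derivative} are independent, and the first is nonnegative with mean $1$. Hence $\EE|\Delta_Fu|\le(2m/n)^{b/2}\|u\|+\eta$. There are at most $K^b2^{\binom b2}$ such graphs $F$, and $K^b\eta\le n^{-\eps b/2}$. Thus
\[\EE\,\Sigma_b(u)\le2^{b^2}n^{-\eps b/2}(\|u\|+1).\]
Since $2^b\le2^r\le n^{\eps/8}$, condition (c) holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clique}: Small Cliques}

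The preceding argument cannot pass degree $n$. A wire of that degree can read all the edges at one vertex, and so can respond to every vertex of the clique at once. We will instead keep whole stars in the surrogate and truncate by the size of a matching. This works because a wire of degree $n^{2-\eps}$ rarely responds to a large random matching, while a few stars with unknown leaves change the null distribution very little.

\subsubsection{Intervals of Subgraphs}

For disjoint $A,B\subseteq\binom{[K]}2$, define the \emph{interval} $[A;B]=\{F:A\subseteq F\subseteq A\cup B\}$. Substituting \eqref{eq:mobius} into the right-hand side below shows that
\begin{equation}\label{eq:interval}
\Delta_{A;B}u:=\sum_{F\in[A;B]}\Delta_Fu=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}u(Z_{A'\cup B}).
\end{equation}
The number of terms on the right does not depend on $B$.

\begin{lemma}\label{lem:interval}
Let $M\subseteq A$ be a matching with $j$ edges such that every edge of $A\cup B$ meets $V(M)$. If $4^jK^2\le n$, then
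\[\EE|\Delta_{A;B}u|\le2^{|A|+j^2+1}\left[\left(\frac{8m}{n^2}\right)^{j/2}\|u\|+\|u^{>m}\|\right].\]
\end{lemma}
\begin{proof}
By \eqref{eq:interval}, $\Delta_{A;B}u$ is a signed sum of $2^{|A|-j}$ terms $\Delta_{M;B'}u$ with $B'\subseteq(A\cup B)\setminus M$. As in \eqref{eq:derivative},
\[|\Delta_{M;B'}u|\le2^j\,|\partial_{\phi(M)}u(Z_{B'})|.\]

Condition on the restriction of $\phi$ to $V(M)$. The law of $Z_{B'}$ then has likelihood ratio $\ell(y)=\EE_\phi\prod_{e\in\phi(B')}(1+y_e)$ with respect to $\QQ$. So $\|\ell\|^2=\EE\,2^{|\phi(B')\cap\phi'(B')|}$, where $\phi,\phi'$ are independent extensions of the restriction.

Let $I$ be the number of vertices shared by the images of $[K]\setminus V(M)$ under $\phi$ and $\phi'$. Every edge of $B'$ meets $V(M)$, so
\[|\phi(B')\cap\phi'(B')|\le\binom{2j}2+2jI.\]
The variable $I$ is hypergeometric and satisfies $\EE\binom It\le(K^2/n)^t/t!$. The binomial theorem gives $\EE\,4^{jI}\le\exp(4^jK^2/n)\le e$, and hence $\|\ell\|\le2^{j^2+1}$. The function $\partial_{\phi(M)}u$ is fixed by the conditioning. By Cauchy--Schwarz, the conditional mean of $|\partial_{\phi(M)}u(Z_{B'})|$ is at most $2^{j^2+1}\|\partial_{\phi(M)}u\|$.

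It remains to remove the conditioning. Since $2j\le K\le n/2$,
\[\Pr\{\phi(M)\subseteq H\}\le\frac{(2|H|)^j}{n(n-1)\cdots(n-2j+1)}\le\left(\frac{8|H|}{n^2}\right)^j.\]
Use this in \eqref{eq:derivative} when $|H|\le m$, and bound the probability by $1$ otherwise.
\end{proof}

\subsubsection{Truncation by Greedy Matchings}

Fix a linear order on $\binom{[K]}2$. The \emph{greedy matching} $M(F)$ is formed by scanning the edges of $F$ in order and keeping each edge that is disjoint from those already kept. Write $\mu(F)=|M(F)|$. A maximal matching has at least half the size of a maximum one, so
\begin{equation}\label{eq:mu}
\mu(F_1\cup F_2)\le2\mu(F_1)+2\mu(F_2),\qquad\mu(F_i)\le2\mu(F_1\cup F_2)\quad(i=1,2).
\end{equation}
For a matching $M$, let $B(M)$ consist of the edges outside $M$ that meet an earlier edge of $M$. Induction along the order shows that
\begin{equation}\label{eq:greedy}
M(F)=M\quad\Longleftrightarrow\quad F\in[M;B(M)].
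\end{equation}
For an integer $r\ge1$, we define
\begin{equation}\label{eq:matching-surrogate}
\widetilde u=\sum_{\mu(F)\le r}\Delta_Fu=\sum_{\text{matchings }M,\ |M|\le r}\Delta_{M;B(M)}u.
\end{equation}
This is a surrogate, since an affine $u$ has $\Delta_Fu=0$ whenever $|F|\ge2$. Its defect decomposes into a small number of products of interval sums.

\begin{lemma}\label{lem:rectangles}
For the surrogate \eqref{eq:matching-surrogate}, $\Def(u,v)$ is a sum of at most $K^{18r}$ terms of the form $\pm\Delta_{A_1;B_1}u\,\Delta_{A_2;B_2}v$, whose intervals do not depend on $Z$ or $\phi$. In each term, $|A_i|\le6r$, and $A_i$ contains a matching $M_i$ whose vertices meet every edge of $A_i\cup B_i$. Moreover,
\[r/4<\max(|M_1|,|M_2|)\le2r.\]
\end{lemma}
\begin{proof}
We use \eqref{eq:defect} with $\omega(F)=\One\{\mu(F)\le r\}$. Give each pair $(F_1,F_2)$ the \emph{signature} $(M_1,M_2,N_1,N_2)$, where
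\[M_i=M(F_i),\qquad M_0=M(F_1\cup F_2),\qquad N_1=M_0\cap F_1,\qquad N_2=M_0\setminus F_1.\]
The coefficient of the pair in \eqref{eq:defect} lies in $\{0,\pm1\}$ and depends only on its signature. It is nonzero in two cases.
\begin{itemize}
\item $|M_0|\le r<\max_i|M_i|$, with $i\in\{1,2\}$. Then \eqref{eq:mu} gives $|M_1|,|M_2|\le2r$.
\item $|M_1|,|M_2|\le r<|M_0|$. Then \eqref{eq:mu} gives $|M_0|\le4r$ and $\max(|M_1|,|M_2|)>r/4$.
\end{itemize}
In both cases the four sets of the signature have at most $6r$ edges in total. The number of such signatures is at most $(4\binom K2+1)^{6r}\le K^{18r}$.

Fix a signature that occurs, and put $M_0=N_1\cup N_2$. By \eqref{eq:greedy}, a pair has this signature exactly when $F_1\cap N_2=\emptyset$ and
\[M_i\cup N_i\ \subseteq\ F_i\ \subseteq\ \big(M_i\cup B(M_i)\big)\cap\big(M_0\cup B(M_0)\big)\qquad(i=1,2).\]
These conditions describe a product $[A_1;B_1]\times[A_2;B_2]$ with $A_i=M_i\cup N_i$. Since $A_i\cup B_i\subseteq M_i\cup B(M_i)$, every edge of $A_i\cup B_i$ meets $V(M_i)$.
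\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}(i)]
Put $R=n^\eps$ and $r=\lceil100\log T/\log R\rceil$, and use the surrogate \eqref{eq:matching-surrogate}. The hypotheses give $\log R\le\log n\le\log T\le c\log^2R$. In particular $R\to\infty$, and
\[r\le101\,\frac{\log T}{\log R}\le101c\log R.\]
Together with $K\le R^c$ and $c=10^{-6}$, this yields
\begin{equation}\label{eq:params}
R^{-r/8}\le T^{-25/2},\qquad2^{14r^2}\le T,\qquad K^{18r}\le T^{1/2},\qquad16^rK^2\le R^{1/4}.
\end{equation}
By the last inequality, Lemma~\ref{lem:interval} applies for all $j\le2r$.

\paragraph{Bounding the defect.}
Let $u$ be a wire, and consider one of the intervals from Lemma~\ref{lem:rectangles}, with a matching of size $j$. Since $|A|\le6r$ and $j\le2r$, we have $2^{|A|+j^2+1}8^{j/2}\le2^{14r^2}\le T$. Lemma~\ref{lem:interval} therefore gives
\[\EE|\Delta_{A;B}u|\le T\left(R^{-j/2}\,T+T^{-12}\right).\]
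This is always at most $2T^2$, and it is at most $2T^{-21/2}$ when $j>r/4$. Every term in Lemma~\ref{lem:rectangles} has a factor of the second kind. By Cauchy--Schwarz and \eqref{eq:params}, any two wires satisfy, for large $n$,
\[\EE|\Def(u,v)|^{1/2}\le K^{18r}\left(2T^2\cdot2T^{-21/2}\right)^{1/2}\le2T^{-15/4}\le T^{-3}.\]

\paragraph{Bounding the change in the output.}
The empty matching contributes $f(Z)$ to $\widetilde f$. There are at most $K^{2j}$ matchings of size $j$, and $\|f\|\le2$. So Lemma~\ref{lem:interval} and \eqref{eq:params} give
\begin{align*}
\EE|\widetilde f-f(Z)|&\le\sum_{j=1}^rK^{2j}\,2^{j+j^2+1}\left[2\left(\frac8R\right)^{j/2}+T^{-12}\right]\\
&\le4\sum_{j\ge1}\left(6R^{-1/4}\right)^j+r\,T^{3/2}\,T^{-12}=o(1).
\end{align*}
Lemma~\ref{lem:surrogate} completes the proof.
\end{proof}

\section{More on Stable Circuits}\label{sec:more}

We now apply Theorem~\ref{thm:clique} to two familiar models in which rounding is automatically harmless. The conclusions then concern the exact output.

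\subsection{Boolean Circuits}

\begin{corollary}\label{cor:boolean}
Let $K,m,T,\eta$ be as in either part of Theorem~\ref{thm:clique}. Consider a Boolean circuit of any depth, with NOT gates and at most $T/3$ AND gates of fan-in two. Suppose that every gate computes a $\{0,1\}$-valued function $u$ with $\|u^{>m}\|\le\eta/2$. Then, with probability $1-o(1)$, planting the clique does not change the output.
\end{corollary}
\begin{proof}
Negation is affine. We simulate the AND of $a$ and $b$ by three products,
\[z=ab,\qquad w=z\cdot z,\qquad g=w\cdot(3-2z).\]
Each wire is a Boolean input, a function $u$ computed by a gate, or $3-2u$ for such a function. So the resulting circuit is $(m,T,\eta)$-stable for large $n$.

Suppose that $T\ge1000$ and that, in a $(1/T)$-run, $a$ and $b$ are within $0.01$ of their true bits. Then $z$ is within $\delta=0.022$ of its true bit. The polynomial $3z^2-2z^3$ fixes $0$ and $1$ and has zero derivative at both. So $g$ is within $3\delta^2+2\delta^3+4.1/T<0.01$ of its true bit. By induction, every run on $Y$ outputs a value within $0.01$ of the bit $f(Y)$. By Theorem~\ref{thm:clique}, with high probability some run outputs $f(Z)+o(1)$, which forces $f(Y)=f(Z)$.
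\end{proof}

To obtain the statement in the Overview, take $K=\lceil3\log n\rceil$, $T=n^a$ for a constant $a\ge1$, and $\eps=\sqrt{a/(c\log n)}$. A circuit with at most $n^a/3$ AND gates that detects the clique must then, for large $n$, have a gate $u$ with $\|u^{>m}\|>n^{-12a}/2$ at degree $m=n^2/2^{\sqrt{(a/c)\log n}}$.

\subsection{Neural Networks}

Stability can sometimes be read off from the weights of a computation. Consider the Gaussian version of planted clique obtained from the half-normal embedding (see, e.g., \cite{KK14}). We observe $X_e=Y_e|\xi_e|$, where the $\xi_e$ are independent standard Gaussians. Under the null, $X$ is a standard Gaussian vector in dimension $N=\binom n2$. Under the alternative, the entries inside the clique are positive. Taking signs recovers the original graph.

A \emph{network} of depth $d$ computes $h_0=X$ and $h_l=\tanh(A_lh_{l-1}+\theta_l)$ for $1\le l\le d$, with $\tanh$ applied entrywise and with scalar output $h_d$. Its \emph{neurons} are the coordinates of $h_1,\dots,h_d$. Put
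\[\Lambda=\prod_{l=1}^d\max(1,\|A_l\|_{\mathrm{op}}).\]

\begin{theorem}\label{thm:networks}
Fix $\eps\in(0,1/2)$, and let $c=10^{-6}$. Suppose that the number of neurons and the magnitudes of all biases are at most $T_0=\lfloor n^{c\eps^2(\log n)/20}\rfloor$. Suppose also that either
\[\text{(i) }\ K\le n^{c\eps}\ \text{ and }\ d\Lambda^2\le n^{2-2\eps},\qquad\text{or}\qquad\text{(ii) }\ d\Lambda^2K^2\le n^{1-2\eps}.\]
Then the null and planted inputs can be coupled so that the difference between the two outputs of the network tends to zero in probability.
\end{theorem}

The theorem holds for all weights obeying these bounds, however they were found. The proof, given in Appendix~\ref{app:networks}, continues the network to complex inputs to show that every neuron is very close to a polynomial of degree $d\Lambda^2\,\mathrm{polylog}(n)$.

\subsection{Limitations and Extensions}

Our results leave out circuits that depend on extremely precise arithmetic. They also leave out networks with non-analytic activations, and Boolean circuits containing gates with slowly decaying Fourier tails, such as an exact majority of all the edges. The Fourier hypothesis cannot simply be dropped without a major advance: at $m=\binom n2$ it is vacuous, and the conclusion of Corollary~\ref{cor:boolean} for $K=\lceil3\log n\rceil$ would imply $\mathsf{NP}\not\subseteq\mathsf{P}/\mathrm{poly}$.

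The general results of Section~\ref{sec:general} weaken the signal by a polynomial factor, so they do not locate sharp thresholds. They do not contradict the counterexamples of \cite{HW21,BHJK25,Mao26,CL26}, which use much lighter noise.

For planted clique, the two parts of Theorem~\ref{thm:clique} leave a gap. Planting shifts the normalized edge count by about $K^2/n$, and a Hermite polynomial of degree $m$ in that count varies on the scale $m^{-1/2}$. This suggests a common form for the two bounds.

\begin{question}
Does a planted $K$-clique fool stable circuits with $T=n^{\Omega(\log n)}$ whenever $mK^4\le n^{2-\eps}$?
\end{question}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{BHJK25}\small
\bibitem[BHJK25]{BHJK25} R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari. The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360.
\bibitem[BHK+19]{BHK19} B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM J. Comput.}, 2019.
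\bibitem[CF16]{CF16} Y. Chen and J. Flum. Some lower bounds in parameterized $\mathrm{AC}^0$. arXiv:1606.08014.
\bibitem[CL26]{CL26} X. Chen and S. Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728.
\bibitem[DKLP25]{DKLP25} I. Diakonikolas, D. M. Kane, S. Liu, and T. Pittas. PTF testing lower bounds for non-Gaussian component analysis. \emph{FOCS}, 2025.
\bibitem[FGR+17]{FGR17} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 2017.
\bibitem[GMZ23]{GMZ23} D. Gamarnik, E. Mossel, and I. Zadik. Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique. arXiv:2311.04204.
\bibitem[HKK+26]{HKK26} J.-T. Hsieh, D. M. Kane, P. K. Kothari, J. Li, S. Mohanty, and S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850.
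\bibitem[HKP+17]{HKP17} S. B. Hopkins, P. K. Kothari, A. Potechin, P. Raghavendra, T. Schramm, and D. Steurer. The power of sum-of-squares for detecting hidden structures. \emph{FOCS}, 2017.
\bibitem[Hop18]{Hop18} S. B. Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.
\bibitem[HS17]{HS17} S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.
\bibitem[HW21]{HW21} J. Holmgren and A. S. Wein. Counterexamples to the low-degree conjecture. \emph{ITCS}, 2021.
\bibitem[KK14]{KK14} A. Klivans and P. Kothari. Embedding hard learning problems into Gaussian space. \emph{RANDOM}, 2014.
\bibitem[KWB19]{KWB19} D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
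\bibitem[Mao26]{Mao26} S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
\bibitem[O'D14]{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[PTF26]{PTF26} Near-optimal independence for fooling Gaussian PTFs. Preprint, arXiv:2612.47788.
\bibitem[Raz85]{Raz85} A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Dokl. Akad. Nauk SSSR}, 1985.
\bibitem[Ros08]{Ros08} B. Rossman. On the constant-depth complexity of $k$-clique. \emph{STOC}, 2008.
\bibitem[Str73]{Str73} V. Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.}, 1973.
\bibitem[Tre13]{Tre13} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\end{thebibliography}

\appendix

\section{Omitted Proofs}

\subsection{Lower Bound Against Neural Networks}\label{app:networks}

\begin{proof}[Proof of Theorem~\ref{thm:networks}]
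We apply the corresponding part of Theorem~\ref{thm:clique}, with $T=n^{c\eps^2\log n}$ in case (i) and $r=\lfloor\frac\eps8\log n\rfloor$ in case (ii). For large $n$, both cases have $\Lambda\le n\le T_0$ and $T_0^{20}\le T$. Also, $T$ and $1/\eta$ are $\exp(O(\log^2n))$.

Call a quantity \emph{negligible} if it is at most $\exp(-\Omega(\log^3n))$. It remains negligible after multiplication by any fixed power of $T/\eta$. Set
\[G=T_0^3,\qquad k_0=\lceil G\log^3n\rceil,\qquad\kappa=\frac1{\sqrt d\,\log^3n},\qquad t=\frac{\kappa^2}{\Lambda^2\log^3n},\qquad m=\left\lceil\frac{\log^3n}t\right\rceil.\]
Then $k_0\le T_0^4$ and $m\le n^\eps d\Lambda^2$, so $m$ meets the hypothesis of Theorem~\ref{thm:clique}. We write $z$ for the argument of $\tanh$ at a neuron, and $C_k$ for the $k$th Chebyshev polynomial.

\paragraph{The functions $C_k(z/G)$ are nearly of degree $m$.}
Let $\Omega$ be the open set of $x\in\mathbb C^N$ with $\|x\|_2<2n$ at which, layer by layer, every neuron has $|\Imag z(x)|<\kappa$. In this strip, $|\tanh|\le1$ and $|\tanh'|\le\cos^{-2}\kappa$. Each $z$ is therefore holomorphic near the closure of $\Omega$, and on $\Omega$ it satisfies
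\[\|\nabla z\|_2\le\Lambda\cos^{-2d}\kappa\le2\Lambda,\qquad|z|\le3T_0^2\le G/2.\]
Fix a neuron and $k\le k_0$, and let $u=C_k(z/G)$. For $|w|\le1/2$ we have $C_k(w)=\cos(k\arccos w)$ and $|\Imag\arccos w|\le2|\Imag w|$. Hence $|u|\le\exp(2k_0\kappa/G)\le e^4$ on $\Omega$. Let $\bar u$ equal $u$ on $\Omega$ and $0$ elsewhere.

Fix a real $x$ with $\|x\|_2\le n$. Let $\zeta=\beta+i\beta'$, where $\beta,\beta'$ are independent standard Brownian motions in $\RR^N$, and let $\sigma$ be the time at which $x+\zeta$ exits $\Omega$. Stopped at $\sigma$, each $\Imag z(x+\zeta)$ is a martingale that starts at $0$ and has quadratic variation at most $4\Lambda^2t$ by time $t$. We apply the exponential martingale inequality to each of these, and Doob's inequality to $\exp(\|\zeta\|_2^2/(4t))$. This gives
\[\Pr\{\sigma\le t\}\le2T_0\exp\left(-\frac{\kappa^2}{8\Lambda^2t}\right)+2^N\exp\left(-\frac{n^2}{4t}\right),\]
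which is negligible. Since $u$ is holomorphic and bounded on $\Omega$, optional stopping gives $u(x)=\EE\,u(x+\zeta_{\min(t,\sigma)})$. So $u(x)$ differs negligibly from $\EE\,w(x+\beta_t)$, where
\[w(x)=\operatorname{Re}\EE\,\bar u(x+i\beta'_t),\qquad|w|\le e^4.\]

Put $\alpha=(1+t)^{-1/2}$. The function $x\mapsto\EE\,w(x+\beta_t)$ is the image of $w(\cdot/\alpha)$ under the Ornstein--Uhlenbeck operator with correlation $\alpha$. Its Hermite part above degree $m$ thus has norm at most $e^4\alpha^m$, which is negligible. The Gaussian measure of $\{\|x\|_2>n\}$ is also negligible. Hence $\bar u$ is within negligible Gaussian $L^2$ distance of a polynomial of degree at most $m$.

Now substitute $x_e=y_e|\xi_e|$. For fixed $\xi$, that polynomial has degree at most $m$ in $y$. By Markov's inequality and a union bound, the following holds with probability $1-o(1)$ over $\xi$: we have $\|\xi\|_2\le n$, and each $C_k(z/G)$ with $k\le k_0$, as a function of $y\in\{\pm1\}^N$, has negligible Fourier weight above degree $m$. Fix such a $\xi$.

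\paragraph{Simulating the network by a stable circuit.}
If a function is analytic and bounded by $1$ inside the Bernstein ellipse of parameter $\varrho$, its Chebyshev coefficients satisfy $|c_k|\le2\varrho^{-k}$ \cite[Theorem 8.1]{Tre13}. This applies to $v\mapsto\tanh(Gv)$ with $\varrho=1+1/(2G)$. So $\sum_{k\le k_0}c_kC_k(v)$ approximates $\tanh(Gv)$ on $[-1,1]$ with a negligible error $\delta_0$.

Replace each activation by this sum, evaluated at $v=z/G$ through the recurrence $C_{k+1}=(2v)\cdot C_k-C_{k-1}$. The result is a circuit in $y$ of size at most $T_0k_0\le T$.

Consider a $\tau$-run with $\tau\le1/T$. When $|v|\le1$, errors in the recurrence propagate through Chebyshev polynomials of the second kind, of which the $i$th is bounded by $i+1$. The computed value of $C_k(v)$ is thus in error by at most $k^2\tau$, and each activation by at most $\delta=2k_0^3\tau+\delta_0$. Later layers amplify an error by at most $\Lambda$ in Euclidean norm. By induction over the layers, every $z$ and the output are within $T_0\Lambda\delta=o(1)$ of their values in the network. In particular, the condition $|v|\le1$ is maintained.

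Taking $\tau=0$ shows that every wire is uniformly within a negligible distance of one of the functions $2C_1(z/G)$, $C_k(z/G)$, or $\sum_{k\le k_0}c_kC_k(z/G)$. All wires are therefore bounded by $2$ and have negligible weight above degree $m$. The circuit is $(m,T,\eta)$-stable.

By Theorem~\ref{thm:clique}, with high probability some $(1/T)$-run on $Y$ outputs $f(Z)+o(1)$. We have shown that every such run, on any input, agrees with the network up to $o(1)$. So with high probability the outputs of the network on $(Y_e|\xi_e|)_e$ and on $(Z_e|\xi_e|)_e$ differ by $o(1)$. The bounds are uniform over the admissible $\xi$, and averaging over $\xi$ completes the proof.
\end{proof}

\end{document}
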